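# Retractions onto Approximate Fixed Point Sets of Nonexpansive Mappings and Strict Pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid projection algorithms of Matsushita–Takahashi type project onto the closed convex hull of $F_\varepsilon(T)=\{x:\|x-Tx\|\le\varepsilon\}$. We ask when there is a continuous retraction onto $F_\varepsilon(T)$ itself. In 2-uniformly smooth spaces the answer changes between dimensions three and four. In dimension at most three, for a nonexpansive or strictly pseudocontractive self-mapping of a closed convex set with a fixed point, a retraction exists for almost every $\varepsilon>0$. In every higher dimension there is a nonexpansive mapping for which no $F_\varepsilon(T)$, $\varepsilon>0$, is even locally connected. We also prove that, in a reflexive space, all nonempty sets $F_\varepsilon(T)$ of all everywhere defined nonexpansive mappings are retracts exactly when the unit ball is a finite-dimensional polytope. They are all nonexpansive retracts exactly when the space is $\ell_\infty^n$.

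## 1. Introduction

Throughout, $E$ is a nonzero real Banach space, $J$ is its normalized duality mapping, and $C\subset E$ is nonempty, closed and convex. A mapping $T:C\to C$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for $x,y\in C$. It is a *$\lambda$-strict pseudocontraction*, where $0<\lambda<1$, if for all $x,y\in C$ some $j\in J(x-y)$ satisfies
$$\langle Tx-Ty,j\rangle\le\|x-y\|^2-\lambda\|(I-T)x-(I-T)y\|^2. \tag{1.1}$$
The approximate fixed point sets of $T$ are
$$F_\varepsilon(T)=\{x\in C:\|x-Tx\|\le\varepsilon\},\qquad\varepsilon>0. \tag{1.2}$$

These sets need not be convex. In 1981, Bruck [2] showed that if $E$ is uniformly convex, $C$ is bounded and $T$ is nonexpansive, then $\overline{\mathrm{co}}\,F_\delta(T)\subset F_\varepsilon(T)$ for small $\delta$. In 1989, Sine [3] proved that in a hyperconvex space the nonempty approximate fixed point sets of a nonexpansive mapping are hyperconvex, and hence are nonexpansive retracts. In 1991, Bruck [4] proved that for bounded $C$ they are pathwise connected in every Banach space.

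In 2008, Matsushita and Takahashi [5] used the closed convex hulls of these sets in a strongly convergent algorithm. For strict pseudocontractions $T_1,\dots,T_N$ with a common fixed point in a uniformly convex and 2-uniformly smooth space, the method takes the following form in [1]:
$$C_k=\overline{\mathrm{co}}\Big\{z\in C:\sum_{i=1}^N\|z-T_iz\|\le t_k\|x_k-y_k\|\Big\},\qquad x_{k+1}=P_{C_k}x_0. \tag{1.3}$$
Here $y_k$ is a convex combination of the points $T_ix_k$, and $t_k\to0$.

The hull in (1.3) makes the metric projection single-valued and continuous. Without the hull, the least one could ask of a substitute for $P_{C_k}$ is that it be a continuous retraction onto the set in braces. Does such a retraction exist? Since the $t_k$ may be perturbed, does it exist at least for almost every tolerance?

We obtain the following answers. In the first three, $E$ is 2-uniformly smooth.

1. Let $N=1$ and $n=\dim E\in\{2,3\}$, and let $T$ be a nonexpansive mapping or a strict pseudocontraction with a fixed point. A retraction exists outside a set of tolerances of $(n-1)/2$-dimensional Hausdorff measure zero. This exponent is optimal for nonexpansive mappings (Theorems 3.1 and 3.3).
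2. If $N=1$ and $\dim E\ge4$, there is a nonexpansive mapping for which every tolerance fails (Theorem 3.3).
3. If $N=2$, this happens for a pair of nonexpansive mappings as soon as $\dim E\ge2$ (Theorem 3.5).
4. Let $E$ be reflexive. Every nonempty $F_\varepsilon(T)$ of every nonexpansive $T:E\to E$ is a retract if and only if the unit ball is a finite-dimensional polytope (Theorem 3.8). A converse to Sine's theorem for reflexive spaces follows (Corollary 3.9).

The closest analogue of the first two statements concerns distance functions. Ferry [6] proved that almost all nonempty level sets of the distance to a closed subset of $\mathbb R^n$ are manifolds when $n\le3$, and that this fails when $n\ge4$. Fu [7] obtained the exponent $(n-1)/2$, and Rataj and Zajíček [8] extended it to differences of convex functions without stationary points. The function $\|x-Tx\|$ need not be a difference of convex functions, even on the line, so those theorems do not apply. We borrow from that work the strategy of reducing to a Sard theorem on hypersurfaces. The digit construction in Theorem 3.3 is in the tradition of Whitney's example [9].

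## 2. Preliminaries

We write $B(x,\rho)$ for a closed ball, $[x,y]$ for a segment, $\mathcal H^s$ for Hausdorff measure, and
$$\mathcal I(x,y)=\{w\in E:\|x-w\|+\|w-y\|=\|x-y\|\}.$$
Retractions are always continuous. A retract of a locally connected space, in particular of a convex set, is locally connected. We call $E$ *polyhedral* if it is finite-dimensional and its unit ball is a polytope. A functional $\phi$ *norms* $x$ if $\|\phi\|=1$ and $\phi(x)=\|x\|$.

The space $E$ is *2-uniformly smooth* if its modulus of smoothness is $O(t^2)$. Each $x\ne0$ then has a unique norming functional $\phi_x=Jx/\|x\|$.

**Lemma 2.1** (see [10]). *If $E$ is 2-uniformly smooth, there is $K>0$ such that $\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+2K^2\|y\|^2$ for all $x,y\in E$.*

Since $2\|x\|\|x+y\|\le\|x\|^2+\|x+y\|^2$, it follows for $x\ne0$ that
$$\|x+y\|\le\|x\|+\phi_x(y)+K^2\|y\|^2/\|x\|. \tag{2.1}$$
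If $\|\psi\|\le1$, we may replace the left side by $\psi(x+y)$. Optimizing over $y$ gives
$$\|x\|-\psi(x)\ge\frac{\|x\|}{4K^2}\|\psi-\phi_x\|^2. \tag{2.2}$$
In particular, $x\mapsto\phi_x$ is norm continuous on $E\setminus\{0\}$.

**Lemma 2.2** (see [11]). *If $E$ is 2-uniformly smooth and $T:C\to C$ is a strict pseudocontraction, then $T_\alpha=(1-\alpha)I+\alpha T$ is nonexpansive for all sufficiently small $\alpha>0$.*

**Lemma 2.3** (see [12]). *For linear functionals $\ell_1,\dots,\ell_p$ on a finite-dimensional normed space, there is $c>0$ such that the distance from any $v$ to $\{x:\ell_j(x)\le0\text{ for all }j\}$ is at most $c\max\{0,\ell_1(v),\dots,\ell_p(v)\}$.*

**Lemma 2.4** (see [13]). *Let $D\subset\mathbb R^n$ be nonempty, compact and convex, and let $G:[0,t_1]\times D\to D$ be continuous. Then $\{(t,y):G(t,y)=y\}$ has a connected subset meeting both $\{0\}\times D$ and $\{t_1\}\times D$.*

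**Lemma 2.5** (see [14, 15]). *Each separable subspace of a reflexive space lies in a separable subspace that is the range of a linear projection of norm one. The unit ball of an infinite-dimensional reflexive space has uncountably many extreme points.*

The next two lemmas are standard in substance, and we include their proofs. Given $T$, put
$$A=I-T,\qquad r(x)=\|Ax\|,\qquad r_*=\inf_C r.$$

**Lemma 2.6.** *Let $T:C\to C$ be nonexpansive. For $t\ge0$ and $x\in C$, the equation $y+tAy=x$ has a unique solution $y=R_tx\in C$. The mapping $R_tx$ is nonexpansive in $x$ and continuous in $(t,x)$. The function $t\mapsto r(R_tx)$ is nonincreasing with limit $r_*$, and*
$$\|R_sx-R_tx\|\le(t-s)\,r(R_sx),\qquad0\le s<t. \tag{2.3}$$

*Proof.* The solution is the fixed point of the contraction $y\mapsto(x+tTy)/(1+t)$. The triangle inequality gives
$$\|y-z\|\le\|y-z+t(Ay-Az)\|,\qquad y,z\in C. \tag{2.4}$$
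This shows that $R_t$ is nonexpansive, and for $y=R_sx$, $z=R_tx$ it becomes (2.3). Hence
$$t\,r(R_tx)=\|x-R_tx\|\le s\,r(R_sx)+(t-s)r(R_sx).$$
Monotonicity and joint continuity follow. Finally, (2.4) gives $\|R_tx-z\|\le\|x-z\|+t\,r(z)$, so $r(R_tx)\le r(z)+2\|x-z\|/t$ for every $z\in C$. ∎

**Lemma 2.7** (compare [6]). *Let $Z\subset\mathbb R^m$, and let $g:Z\to\mathbb R$ satisfy $|g(z)-g(w)|\le L|z-w|^2$. Then $\mathcal H^{m/2}(g(Z))=0$.*

*Proof.* We may assume that $Z$ is compact. For a cube $Q$ of side $s$ we have $\operatorname{diam}g(Z\cap Q)\le Lms^2$. So Lebesgue null subsets of $Z$ have $\mathcal H^{m/2}$-null images, and it suffices to treat the set $Z'$ of density points of $Z$.

Fix $k\ge1$ and $z\in Z'$. If $w\in Z$ is close to $z$, the points dividing $[z,w]$ into $k$ equal parts lie within $|z-w|/k$ of $Z$. Summing along the resulting chain gives $|g(z)-g(w)|\le9L|z-w|^2/k$. Thus $z$ lies in a half-open dyadic cube $Q$ of side $s\le1$ with $\operatorname{diam}g(Z\cap Q)\le18Lms^2/k$. The maximal such cubes are disjoint, and their total volume is bounded independently of $k$. They give a cover of $g(Z')$ with $\sum(\operatorname{diam})^{m/2}=O(k^{-m/2})$. Let $k\to\infty$. ∎

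## 3. Main Results

We begin with the positive result in low dimensions.

**Theorem 3.1.** *Let $E$ be 2-uniformly smooth of dimension $n\in\{2,3\}$, and let $T:C\to C$ be nonexpansive or a strict pseudocontraction. There is a set $\mathcal N$ with $\mathcal H^{(n-1)/2}(\mathcal N)=0$ such that $F_\varepsilon(T)$ is a retract of $C$ for every $\varepsilon>r_*$ outside $\mathcal N$.*

*Proof.* Since $F_\varepsilon(T)=F_{\alpha\varepsilon}(T_\alpha)$, Lemma 2.2 allows us to assume that $T$ is nonexpansive. Let $\mathcal N$ consist of those $\varepsilon>0$ for which
$$r(R_sx)=r(R_tx)=\varepsilon\quad\text{for some }x\in C\text{ and }0\le s<t. \tag{3.1}$$

(I) *The retraction.* Let $\varepsilon>r_*$ and $\varepsilon\notin\mathcal N$. As in Morozov's discrepancy principle [16], put
$$\tau(x)=\min\{t\ge0:r(R_tx)\le\varepsilon\}.$$
Then $r(R_tx)>\varepsilon$ for $t<\tau(x)$. Since $\varepsilon\notin\mathcal N$, also $r(R_tx)<\varepsilon$ for $t>\tau(x)$. For fixed $t$, these strict inequalities persist near $x$, so $\tau$ is continuous. Hence $x\mapsto R_{\tau(x)}x$ retracts $C$ onto $F_\varepsilon(T)$.

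(II) *A quadratic lower bound.* Suppose that (3.1) holds. Put $z=R_tx$ and $\phi=\phi_{Az}$, and let $y=R_\sigma x$ with $s\le\sigma<t$. By Lemma 2.6,
$$r(y)=\varepsilon,\qquad\|x-y\|=\sigma\varepsilon,\qquad\|y-z\|\le(t-\sigma)\varepsilon.$$
Since $\phi(x-z)=t\varepsilon$, we must have $\phi(y-z)=\|y-z\|=(t-\sigma)\varepsilon$. Thus $\phi=\phi_{y-z}$. For every $w\in C$,
$$r(w)\ge\phi(Aw)=\varepsilon+\phi(w-z)-\phi(Tw-Tz)\ge\varepsilon+\phi(w-z)-\|w-z\|.$$
Applying (2.1) to $w-z=(y-z)+(w-y)$, we obtain
$$r(w)\ge r(y)-\frac{K^2}{(t-\sigma)\varepsilon}\|w-y\|^2. \tag{3.2}$$

(III) *The size of $\mathcal N$.* For $k\ge1$ let
$$Z_k=\{y\in C:r(w)\ge r(y)-k\|w-y\|^2\text{ for all }w\in C\}.$$
Then $|r(y)-r(w)|\le k\|y-w\|^2$ for $y,w\in Z_k$. By (3.2), the path $\sigma\mapsto R_\sigma x$, $s\le\sigma<t$, lies in $\bigcup_kZ_k$. It is not constant, because $\|x-R_\sigma x\|=\sigma\varepsilon$.

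Fix linear coordinates in $E$. The path meets one of the countably many hyperplanes $H$ on which some coordinate has a fixed rational value. Therefore $\mathcal N\subset\bigcup_{k,H}r(Z_k\cap H)$, and Lemma 2.7 applies with $m=n-1$. ∎

The next lemma produces mappings whose approximate fixed point sets are built from "ellipsoids" with one focus at the origin.

**Lemma 3.2.** *Let $E$ be any Banach space, $\emptyset\ne Z\subset E$, and $b:Z\to(0,\infty)$. There is a nonexpansive $T:E\to E$ with*
$$\|x-Tx\|=\min\Big\{\|x\|,\ \inf_{z\in Z}b(z)\big(\|x\|+\|x-z\|\big)\Big\}. \tag{3.3}$$

*Proof.* For $x\ne0$, write the right side as $a(x)\|x\|$, so that $0\le a(x)\le1$. Put $Tx=(1-a(x))x$ and $T0=0$. For $x,y\ne0$ and $z\in Z$,
$$\Big(1+\frac{\|x-z\|}{\|x\|}\Big)\big(\|y\|+\|x-y\|\big)\ge\|y\|+\|x-y\|+\|x-z\|\ge\|y\|+\|y-z\|.$$
Consequently $a(x)(\|y\|+\|x-y\|)\ge a(y)\|y\|$. By symmetry we may assume that $a(y)\ge a(x)$. Then
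$$\|Tx-Ty\|\le(1-a(x))\|x-y\|+(a(y)-a(x))\|y\|\le\|x-y\|.$$
Also $\|Tx-T0\|\le\|x\|$. ∎

**Theorem 3.3.** *Let $E$ be 2-uniformly smooth.*

(a) *If $4\le\dim E\le\infty$, there is a nonexpansive $T:E\to E$ with a unique fixed point such that none of the sets $F_\varepsilon(T)$, $\varepsilon>0$, is locally connected.*

(b) *If $n=\dim E\in\{2,3\}$ and $s<(n-1)/2$, there is a nonexpansive $T:E\to E$ with a unique fixed point such that the set of $\varepsilon$ for which $F_\varepsilon(T)$ is not locally connected has Hausdorff dimension greater than $s$.*

*Proof.* (I) *A Cantor set of functionals.* Let $m=\min\{\dim E-1,3\}$, and fix a subspace $Y\subset E$ of dimension $m+1$. Radial projection of a cube lying in an affine hyperplane that misses $0$ gives a map $\xi$ from $[0,1]^m$ into the unit sphere of $Y^*$, and a constant $L\ge1$, with
$$L^{-1}|p-p'|_\infty\le\|\xi(p)-\xi(p')\|\le L|p-p'|_\infty.$$
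Fix integers $M>6L^2$ and $q\ge4$. Put $\theta=1/(Mq)$, $D=\{0,\dots,q-1\}^m$ and $\Omega=D^{\mathbb N}$. For $\omega\in\Omega$ let $\xi_\omega=\xi(\sum_{j\ge1}\theta^j\omega_j)$. Note that $(q-1)\sum_{i\ge j}\theta^i\le q\theta^j$. Hence, if $\omega$ and $\omega'$ first differ at place $j$,
$$\theta^j/(2L)\le\|\xi_\omega-\xi_{\omega'}\|\le Lq\theta^j. \tag{3.4}$$

Let $\beta=\theta^{-2}$ and $\nu=\min\{\beta,\lfloor q^m/2\rfloor\}$. Choose $\gamma:D\to\{0,\dots,\nu-1\}$ taking every value at least twice, and define
$$g(\omega)=\sum_{j\ge1}\gamma(\omega_j)\beta^{-j}\in[0,1].$$
With $j$ as in (3.4),
$$|g(\omega)-g(\omega')|\le\beta\theta^{2j}\le4\beta L^2\|\xi_\omega-\xi_{\omega'}\|^2. \tag{3.5}$$

If $m=3$, take $q=2M^2$. Then $\nu=\beta$ and $g(\Omega)=[0,1]$. If $m\le2$, then $g(\Omega)\subset[0,1)$ is a self-similar set of dimension $\log\nu/\log\beta$. This tends to $m/2$ as $q\to\infty$, and we take $q$ so large that it exceeds $s$.

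(II) *The mapping.* Define the continuous map $\Phi:E\setminus\{0\}\to Y^*$ by $\Phi(x)=\phi_x|_Y$. Let $U$ be the compact set of unit vectors $u\in Y$ such that $\Phi(u)=\xi_\omega$ for some $\omega$, and write $g(u)=g(\omega)$. Every $\xi_\omega$ occurs in this way, because it attains its norm on $Y$ and $E$ is smooth.

By (3.5), $g$ is continuous on $U$. Choose $\delta>0$ such that $|g(u)-g(v)|\le1/4$ whenever $u,v\in U$ and $\|u-v\|<\delta$. Put
$$\eta=\min\{1,\ \delta/4,\ (128K^2L^2\beta)^{-1}\},\qquad\Lambda=1+\eta.$$
Let $T$ be given by Lemma 3.2 with
$$Z=\{\Lambda^kv:k\in\mathbb Z,\ v\in U\},\qquad b(\Lambda^kv)=\tfrac14(1+\eta g(v)).$$
Since $r(x)\ge\|x\|/4$, the only fixed point is $0$. Moreover $r(\Lambda x)=\Lambda r(x)$, so $F_{\Lambda\varepsilon}(T)=\Lambda F_\varepsilon(T)$.

It therefore suffices to prove that $F_\varepsilon(T)$ is not locally connected when
$$\varepsilon=\tfrac14(1+\eta g(\omega)),\qquad g(\omega)<1. \tag{3.6}$$
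Indeed, these numbers fill $[1/4,\Lambda/4)$ in case (a), and form a set of dimension greater than $s$ in case (b).

Fix such an $\omega$. Replacing its $j$th digit by another with the same value of $\gamma$ gives $\omega^j\ne\omega$ with $g(\omega^j)=g(\omega)$. Choose $u_j\in U$ with $\Phi(u_j)=\xi_{\omega^j}$. Along a subsequence, $u_j\to u\in U$ and $\Phi(u)=\xi_\omega$. By (3.3), $u$ and all the $u_j$ belong to $F_\varepsilon(T)$.

(III) *Only $k=0$ matters near $u$.* Let $x\in W=F_\varepsilon(T)\cap B(u,\eta/16)$. Since $\|x\|>1/2>\varepsilon$,
$$\inf_{k\in\mathbb Z,\ v\in U}(1+\eta g(v))\big(\|x\|+\|x-\Lambda^kv\|\big)\le1+\eta g(u). \tag{3.7}$$
For $k\ge1$ the product is at least $\Lambda>1+\eta g(u)$. For $k\le-1$ we have
$$\|x\|+\|x-\Lambda^kv\|\ge1+\|u-\Lambda^kv\|-\eta/8,\qquad\|u-\Lambda^kv\|\ge1-\Lambda^k\ge\eta/2.$$
If $\|u-v\|<\delta$, the product is thus at least $1+\eta g(v)+3\eta/8\ge1+\eta g(u)+\eta/8$. Otherwise
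$$4\eta\le\|u-v\|\le\|u-\Lambda^kv\|+1-\Lambda^k\le2\|u-\Lambda^kv\|,$$
and the product is at least $1+15\eta/8$.

So the terms with $k\ne0$ exceed the right side of (3.7) by a fixed positive amount. By compactness, the infimum is attained at $k=0$ and some $v\in U$. As $\|x\|+\|x-v\|\ge1$, it follows that
$$\|x\|+\|x-v\|-1\le\eta\,(g(u)-g(v)). \tag{3.8}$$

(IV) *Separation.* By (2.2), the left side of (3.8) is at least
$$\|x\|-\phi_v(x)\ge\|\Phi(x)-\Phi(v)\|^2/(8K^2).$$
Now (3.5) and the choice of $\eta$ give $\|\Phi(x)-\Phi(v)\|\le\frac12\|\Phi(u)-\Phi(v)\|$. By (3.4), the continuous function $h(x)=\|\Phi(x)-\Phi(u)\|$ therefore maps $W$ into
$$\{0\}\cup\bigcup_{j\ge1}\Big[\frac{\theta^j}{4L},\ \frac32Lq\theta^j\Big].$$
These intervals are pairwise disjoint because $M>6L^2$. Hence $h$ vanishes on every connected subset of $W$ containing $u$. But $h(u_j)>0$ and $u_j\to u$, so $W$ contains no connected neighborhood of $u$ in $F_\varepsilon(T)$. ∎

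**Corollary 3.4.** *For a 2-uniformly smooth space $E$, the following are equivalent.*

(a) $\dim E\le3$.

(b) *For every $C$ and every nonexpansive $T:C\to C$ with a fixed point, $F_\varepsilon(T)$ is a retract of $C$ for almost every $\varepsilon>0$.*

(c) *For every such $C$ and $T$, $F_\varepsilon(T)$ is a retract of $C$ for at least one $\varepsilon>0$.*

*Proof.* In dimension one, $I-T$ is nondecreasing, so each $F_\varepsilon(T)$ is a closed interval. The other dimensions are covered by Theorems 3.1 and 3.3(a). ∎

For the sums of residuals in (1.3), the positive result fails already in the plane.

**Theorem 3.5.** *Let $E$ be 2-uniformly smooth with $\dim E\ge2$. There are nonexpansive $T_1,T_2:E\to E$, both fixing $0$, such that $\{x:\|x-T_1x\|+\|x-T_2x\|\le\varepsilon\}$ is disconnected for every $\varepsilon>0$.*

*Proof.* (I) *A sequence of balls.* In a two-dimensional subspace, choose an exposed point $u$ of the unit ball and a vector $e$ with $\|e\|=1/2$ and $\phi_u(e)=0$. Write $x'=x-\|x\|e$. Since $\|u'\|>1=\phi_u(u')$, we have $\phi_{u'}\ne\phi_u$. Adding (2.2) for these two functionals shows that $\|\phi_u+\phi_{u'}\|<2$. Thus, for some $\kappa>0$,
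$$\|\phi_x+\phi_{x'}\|\le2-\kappa \tag{3.9}$$
on all open rays from $0$ through points close to $u$.

Fix an integer $p\ge20/\kappa$. On $p$ distinct such rays choose $v_0,\dots,v_{p-1}$ with $\|v_j\|+\|v_j'\|=1$. Then $\|v_j\|\ge2/5$ and $\|v_j'\|\ge1/5$. Choose $0<\delta\le1/(p\kappa)$ so that each $v_j$ is at distance at least $4\delta$ from the other rays. For $k\in\mathbb Z$ put
$$\Lambda=1+\kappa\delta,\qquad z_k=\Lambda^kv_{k\bmod p},\qquad B_k=B(z_k,\delta\Lambda^k).$$
If $l<k$, then $\|z_k-z_l\|\ge4\delta\Lambda^k$. For points on the same ray this follows from $\frac25(1-\Lambda^{-p})\ge p\kappa\delta/5$. Consequently $\|x-y\|\ge\|z_k-z_l\|/2$ for $x\in B_k$ and $y\in B_l$. Also $\|x\|\ge\|z_k\|/2$ on $B_k$.

(II) *The mappings.* The function equal to $\|z_k\|$ on $B_k$ and to $0$ at the origin is therefore 2-Lipschitz. Extend it to a 2-Lipschitz function $\chi:E\to\mathbb R$. With $h_k(x)=\max\{0,\delta\Lambda^k-\|x-z_k\|\}$, define
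$$T_1x=\sum_kh_k(x)\frac{z_k}{\|z_k\|},\qquad T_2x=\chi(x)e+\sum_kh_k(x)\frac{z_k'}{\|z_k'\|}.$$
Both mappings fix $0$. They are nonexpansive on each $B_k$ and on the complement of $\bigcup_k\operatorname{int}B_k$. Any segment splits into at most three pieces, each with both endpoints in one of these sets. So both mappings are nonexpansive on $E$.

(III) *Separation.* The sum of the two residuals at $z_k$ equals $\Lambda^k(1-2\delta)$. At a boundary point $z_k+w$ of $B_k$, by (3.9), it equals
$$\|z_k+w\|+\|z_k'+w\|\ge\Lambda^k\big(1-(2-\kappa)\delta\big)>\Lambda^{k+1}(1-2\delta).$$
Given $\varepsilon>0$, choose $k$ with $\Lambda^k\le\varepsilon/(1-2\delta)\le\Lambda^{k+1}$. The set in the theorem contains $z_k$ and $0\notin B_k$, and it misses $\partial B_k$. ∎

We next ask in which spaces no tolerance is exceptional. If $E$ is polyhedral, write $\|x\|=\max_if_i(x)$ with finitely many functionals of norm one. The functions $s_i(x)=\|x\|-f_i(x)$ are nonnegative and 2-Lipschitz. The following lemma says that the norm near any vector looks like the norm near a vector of bounded length.

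**Lemma 3.6.** *Let $E$ be polyhedral. There is a bounded continuous map $\pi:E\to E$ with $\pi(0)=0$ such that $v+e$ and $\pi(v)+e$ are normed by a common $f_i$ whenever $v\in E$ and $\|e\|<1/2$.*

*Proof.* Call $w$ *admissible* for $v$ if $\min\{s_i(w),1\}=\min\{s_i(v),1\}$ for all $i$. Only $0$ is admissible for $0$. The functional $f_i$ norms $v+e$ exactly when $i$ maximizes $f_i(e)-s_i(v)$. If $\|e\|<1/2$, no index with $s_i(v)\ge1$ does so. Hence it suffices to find a bounded continuous admissible selection.

Fix $k$ with $s_k(v)=0$. Admissibility of $w$ means that $(f_k-f_i)(w)$ equals $s_i(v)$ when $s_i(v)<1$, and is at least $1$ otherwise. The admissible set is therefore convex. By a partition of unity, it is enough to find a continuous selection near each $v_0$, with a bound independent of $v_0$.

Let $\Delta=\{i:s_i(v_0)\le2\}$, and consider the convex cone
$$G_\Delta=\{c:(f_j-f_i)(c)\le0\text{ for all }i\in\Delta\text{ and all }j\}.$$
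By Lemma 2.3 there is $c\in G_\Delta$ with $\|v_0-c\|\le H$. Here $H$ depends only on $E$, since there are finitely many possible sets $\Delta$. Let $\bar\Delta\supset\Delta$ consist of the indices $i$ for which $s_i$ vanishes on $G_\Delta$. Every $s_i$ is linear and nonnegative on $G_\Delta$. So we can fix $c_\Delta\in G_\Delta$, depending only on $\Delta$, with $s_i(c_\Delta)\ge2H+2$ for all $i\notin\bar\Delta$.

For $\|v-v_0\|<1/2$ put $w=v-c+c_\Delta$. If $i\notin\bar\Delta$, then $s_i(v)\ge1$ and $s_i(w)\ge1$. Thus both norms are attained at indices in $\bar\Delta$. For $i\in\bar\Delta$, the difference $f_i(w)-f_i(v)=\|c_\Delta\|-\|c\|$ does not depend on $i$, so $s_i(w)=s_i(v)$. Hence $w$ is admissible, and $\|w\|\le H+1+\max_\Delta\|c_\Delta\|$. ∎

**Lemma 3.7.** *Let $E$ be polyhedral. There is $L\ge1$, depending only on $E$, with the following property. Let $T:E\to E$ be nonexpansive and $O=\{x:r(x)<\varepsilon\}$. If $S\subset O$ is compact of diameter $d$ and $x_0\in S$, then the inclusion of $S$ in $O\cap B(x_0,Ld)$ is homotopic to a constant.*

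*Proof.* We may assume that $d>0$. Put $M=\sup\|\pi\|$, $L=5M+2$ and $\pi_d(v)=5d\,\pi(v/(5d))$. For $t\ge0$ and $y\in E$ define
$$H_{t,y}(x)=R_t(x-x_0+y+tAy).$$
This is continuous in $(t,y,x)$ and nonexpansive in $x$, and $H_{t,y}(x_0)=y$. We use the parameters that satisfy
$$y=x_0-\pi_d(tAy). \tag{3.10}$$

(I) *Under (3.10), the residual does not increase on $B(x_0,d)$.* If $t=0$, then $y=x_0$ and $H_{t,y}=I$. Let $t>0$, $x\in B(x_0,d)$ and $z=H_{t,y}(x)$. Then
$$e:=t(Az-Ay)=(x-x_0)-(z-y),\qquad\|e\|\le2d. \tag{3.11}$$
We have $tAz=tAy+e$ and $x-z=\pi_d(tAy)+e$. By Lemma 3.6, some $f_i$ norms both $Az$ and $x-z$. Since
$$f_i(Ax-Az)=\|x-z\|-f_i(Tx-Tz)\ge0,$$
it follows that $r(z)=f_i(Az)\le r(x)$.

(II) *The homotopy.* Choose $t_1>0$ with $r(x_0)+2d/t_1<\varepsilon$. Lemma 2.4, applied on $B(x_0,5Md)$, gives a connected set $\Sigma$ of solutions of (3.10) containing $(0,x_0)$ and some $(t_1,y_1)$.

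By (I), each $H_{t,y}$ with $(t,y)\in\Sigma$ maps $S$ into the open set $V=O\cap\operatorname{int}B(x_0,Ld)$. As $S$ is compact, nearby parameters give maps joined by a linear homotopy in $V$. The homotopy class is thus locally constant on $\Sigma$. So the inclusion of $S$ is homotopic in $V$ to $H_{t_1,y_1}|_S$.

Finally, $r(y_1)\le r(x_0)$ by (I). By (3.11),
$$r(H_{t_1,y_1}(x))\le r(y_1)+2d/t_1<\varepsilon,\qquad x\in B(x_0,d).$$
Hence $H_{t_1,y_1}$ maps this whole ball into $V$, and its restriction to $S$ is homotopic in $V$ to a constant. ∎

**Theorem 3.8.** *Let $E$ be reflexive, and let $\mathcal F$ be the family of all nonempty sets $F_\varepsilon(T)$, where $\varepsilon>0$ and $T:E\to E$ is nonexpansive. The following are equivalent.*

(a) *$E$ is polyhedral.*

(b) *There is a constant $\Gamma$ such that every $F\in\mathcal F$ admits a retraction $Q:E\to F$ with $\|x-Qx\|\le\Gamma\operatorname{dist}(x,F)$ for all $x\in E$.*

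(c) *Every $F\in\mathcal F$ is a retract of $E$.*

(d) *Every $F\in\mathcal F$ is locally connected.*

*Proof.* The implications (b)⇒(c)⇒(d) are immediate.

(I) *(a) implies (b).* Let $F=F_\varepsilon(T)\in\mathcal F$, $n=\dim E$ and $\Gamma_k=(8L)^k$, with $L$ from Lemma 3.7. Take a locally finite triangulation of $E\setminus F$ in which every closed simplex $\sigma$ satisfies
$$\operatorname{diam}\sigma\le d_\sigma:=\operatorname{dist}(\sigma,F).$$
By compactness there are numbers $\varepsilon_\sigma>\varepsilon$ such that
$$\operatorname{dist}(w,\sigma)\le\Gamma_nd_\sigma\ \text{ and }\ r(w)<\varepsilon_\sigma\quad\Longrightarrow\quad\operatorname{dist}(w,F)\le d_\sigma/2. \tag{3.12}$$
Each simplex is a face of only finitely many others. So we may decrease these numbers until $\varepsilon_\tau\le\varepsilon_\sigma$ whenever $\tau\subset\sigma$.

We define a continuous map $G$ on successive skeleta so that, on every $k$-simplex $\sigma$,
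$$r(Gx)<\varepsilon_\sigma,\qquad\|Gx-x\|\le\Gamma_kd_\sigma. \tag{3.13}$$
Send each vertex to a nearest point of $F$. Suppose that $G$ is defined on the boundary of a $k$-simplex $\sigma$. Since $d_\tau\le2d_\sigma$ for its faces $\tau$, we have $\|Gx-x\|\le2\Gamma_{k-1}d_\sigma$ on $\partial\sigma$.

Hence the compact set $S=G(\partial\sigma)\subset\{r<\varepsilon_\sigma\}$ has diameter at most $5\Gamma_{k-1}d_\sigma$, and each of its points is within $3\Gamma_{k-1}d_\sigma$ of every point of $\sigma$. By Lemma 3.7, $G$ extends over $\sigma$ with values in $\{r<\varepsilon_\sigma\}$ and with $\|Gx-x\|\le(5L+3)\Gamma_{k-1}d_\sigma$. This gives (3.13).

Put $G=I$ on $F$. By (3.12) and (3.13), $G$ is continuous on $E$ and
$$\|Gx-x\|\le\Gamma_n\operatorname{dist}(x,F),\qquad\operatorname{dist}(Gx,F)\le\tfrac12\operatorname{dist}(x,F).$$
The iterates of $G$ therefore converge locally uniformly to a retraction $Q$ onto $F$, and (b) holds with $\Gamma=2\Gamma_n$.

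(II) *(d) implies (a).* Suppose that $E$ is not polyhedral. We first find a subspace $Y$, a linear projection $\Pi$ of norm one onto $Y$, and distinct extreme points $u_j$ of the unit ball of $Y$ such that
$$u_j\to u,\qquad[0,u_j]\cap\mathcal I(0,u)=\{0\}. \tag{3.14}$$
Here the sets $\mathcal I$ are taken in $Y$. Note that if $u_j\ne u$ and $tu_j\in\mathcal I(0,u)$ with $t>0$, then $t<1$ and $u=tu_j+(1-t)w$ for a unit vector $w$. Thus $u_j$ belongs to every face of the ball that contains $u$.

If $\dim E=\infty$, Lemma 2.5 gives a separable infinite-dimensional $Y$ and a projection $\Pi$. The uncountable set of extreme points contains one of its own accumulation points $u$, and (3.14) follows.

If $\dim E<\infty$, take $Y=E$. There are infinitely many extreme points, so they have an accumulation point $u$. This point lies in the relative interior of the smallest face containing it. That face has no extreme points other than $u$ close to $u$, so (3.14) holds after discarding finitely many terms.

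Apply Lemma 3.2 in $Y$ with the compact set $Z=\{u,u_1,u_2,\dots\}$ and $b=1/4$. Since $u_j$ is extreme, $\mathcal I(0,u_j)=[0,u_j]$. Hence
$$F_{1/4}(T)=B(0,\tfrac14)\cup\mathcal I(0,u)\cup\bigcup_j[0,u_j].$$
Let $W$ be the part of this set where $\|x\|\ge1/2$. By (3.14), each segment $[u_j/2,u_j]$ is open and closed in $W$ and misses $u$. So $F_{1/4}(T)$ is not locally connected at $u$.

Finally, $\|\Pi x-T\Pi x\|\le\|x-T\Pi x\|$ for $x\in E$. Thus $\Pi$ retracts $F_{1/4}(T\Pi)\in\mathcal F$ onto $F_{1/4}(T)$, and (d) fails. ∎

**Corollary 3.9.** *Let $E$ and $\mathcal F$ be as in Theorem 3.8. Every $F\in\mathcal F$ is a nonexpansive retract of $E$ if and only if $E$ is isometric to $\ell_\infty^n$ for some $n$.*

*Proof.* Sufficiency is Sine's theorem [3]. Conversely, $E$ is finite-dimensional by Theorem 3.8. Let $z_0,\dots,z_k$ be distinct points. Translate $z_0$ to the origin and apply Lemma 3.2 with $b(z_j)=\varepsilon/\|z_j\|$ for $1\le j\le k$. This shows that $B(z_0,\varepsilon)\cup\bigcup_j\mathcal I(z_0,z_j)$ is a nonexpansive retract. Letting $\varepsilon\to0$, the Arzelà–Ascoli theorem gives a nonexpansive retraction onto $\bigcup_j\mathcal I(z_0,z_j)$. It does not increase the distance to any $z_j$.

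For $k=2$, the image of $[z_1,z_2]$ is a connected subset of $\mathcal I(z_1,z_2)$. It must meet $\mathcal I(z_0,z_1)\cap\mathcal I(z_0,z_2)$. So every triple has a *median*, that is, a point lying metrically between each two of its members. For $k=3$, retracting a median of $z_1,z_2,z_3$ gives a median $w$ of that triple which lies in some $\mathcal I(z_0,z_j)$, $1\le j\le3$.

We deduce that four pairwise intersecting balls $B(z_j,\rho_j)$, $0\le j\le3$, have a common point. By compactness we may assume that the centers are distinct. The radius vectors for which a common point exists form a convex set that is stable under increasing coordinates. It therefore suffices to treat the vertices of
$$\{\rho\in[0,\infty)^4:\rho_i+\rho_j\ge\|z_i-z_j\|\text{ for }i\ne j\}.$$
If some $\rho_i=0$, then $z_i$ is a common point. Otherwise, the graph of pairs with equality is not bipartite, for we could then perturb $\rho$ with opposite signs on its two classes. So the graph contains a triangle, say $1,2,3$. The median $w$ above then satisfies $\|w-z_i\|=\rho_i$ for $i=1,2,3$, and $\|w-z_0\|=\|z_0-z_j\|-\rho_j\le\rho_0$.

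By Lindenstrauss's theorem [17], the dual of a real Banach space with this four-ball property is isometric to an $L_1$-space. Hence $E$ is isometric to $\ell_\infty^n$. ∎

**Remark 3.10.** In a Hilbert space, every nonexpansive mapping is a $\frac12$-strict pseudocontraction. There, the examples of Theorems 3.3(a) and 3.5 satisfy all the hypotheses of [1], and no positive tolerance allows a retraction onto the set in braces in (1.3). Theorem 3.8 shows that the smoothness assumption cannot simply be deleted from Theorem 3.3. We have not determined whether Theorem 3.1 holds for every norm, or whether the retraction in Theorem 3.8 can always be chosen Lipschitz.
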